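\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\ECl}{E_{\mathtt{Cl}}}
\newcommand{\EH}{E_{\mathtt{Haar}}}
\allowdisplaybreaks[2]

\title{Decoupling with Random Clifford Unitaries:\\
Two-Sided One-Shot Bounds and the Exact Trace-Distance Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We analyze the expected trace-distance error of decoupling when a
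uniformly random Clifford unitary acts on a system of qubits and is
followed by a quantum channel. For every finite-dimensional state and
channel, this error agrees with the value of an explicit semidefinite
program up to a factor of $26$. For tensor powers of a state that is not
already decoupled and of a non-constant channel, we determine the exact
exponent of the error. It is the largest of three single-letter
expressions: the known sandwiched R\'enyi exponent, its partially
transposed counterpart, and a term involving a conditional version of the
stabilizer R\'enyi entropy. When the channel is a partial trace, the
Clifford exponent lies between the Haar exponent and twice the Haar
exponent. It strictly exceeds the Haar exponent at all sufficiently small
retention rates, for every state whose conditional collision entropy is
not extremal. The proofs use an operator-valued fourth-moment inequality
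for stabilizer states and a Hausdorff--Young inequality relating an
operator, its partial transpose, and its Pauli coefficients.
\end{abstract}

\section{Introduction}

Many coding theorems of quantum information theory reduce to
\emph{decoupling}. A random unitary $U$ is applied to the system $A$ of a
state $\rho_{AE}$, a channel $\mathcal T$ from $A$ to $C$ follows, and the
output should be close to a fixed state that is independent of
$E$~\cite{DBWR}. With a partial trace as the channel, this gives the fully
quantum Slepian--Wolf protocol~\cite{ADHW}. With the complement of a noisy
channel, it gives codes for quantum communication~\cite{HHWY}. Two
ensembles of unitaries are in common use.

\begin{itemize}
\item \textbf{Haar-random unitaries.}
Decoupling theorems are usually stated for this ensemble. A typical member
needs exponentially many gates.

\item \textbf{Random Clifford unitaries.}
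A uniformly random Clifford unitary on $m$ qubits can be sampled
efficiently and needs $O(m^2)$ gates~\cite{AG,KS}. The Clifford group is a
unitary $2$-design~\cite{DLT}, so it inherits every bound whose proof uses
only second moments. It is therefore the usual substitute for the Haar
measure.
\end{itemize}

For a general channel, the expected trace-distance error was bounded in
terms of collision and smooth entropies by Dupuis, Berta, Wullschleger,
and Renner~\cite{DBWR}. Dupuis~\cite{Dupuis} and Cheng, Dupuis, and
Gao~\cite{CDG} obtained achievable error exponents in terms of sandwiched
R\'enyi entropies. Matching converses are recent. Cheng, Gao, Li, and
Qiu~\cite{CGLQ} proved that the sandwiched exponent is exact for a
Haar-random unitary followed by a partial trace. Under relative entropy,
Berta, Cheng, and Yao~\cite{BCY} found the exponent of the same protocol at
low discard rates. For privacy amplification with four-wise independent
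hash functions, Regula and Cheng~\cite{RC} determined the one-shot error
up to a universal constant.

These converses do not cover the Clifford group, which is not a
$4$-design~\cite{ZKGG}. The distinction can matter. Two hash families with
the same second moments can have different trace-distance
exponents~\cite[Sec.~V-E]{CGLQ}, and a small subsystem of a random
stabilizer state is exactly maximally mixed with high
probability~\cite{SL}. This leads to the question of how well random
Clifford unitaries decouple a general state under a general channel.

We answer this question for all finite-dimensional states and channels,
with $A$ a system of qubits. Theorem~\ref{thm:one-shot} determines the
expected one-shot error up to a factor of $26$, independently of all
dimensions. Theorem~\ref{thm:exponent} gives the exact reliability
function for tensor powers, apart from two degenerate cases in which the
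error vanishes. The formula contains a term that depends on the Pauli
coefficients of the state and of the channel. For a pure state without
side information and a partial trace, this term is expressed through the
stabilizer R\'enyi entropies of Leone, Oliviero, and Hamma~\cite{LOH} of
orders between $1/2$ and $1$. These entropies thus acquire an operational
meaning. A different one, for higher orders, was given by Bittel and
Leone~\cite{BL}.

For the partial trace, Theorem~\ref{thm:partial} shows that Clifford
unitaries decouple exponentially better than Haar unitaries once the
retained fraction of qubits is small enough. This holds for \emph{every}
state whose conditional collision entropy is not extremal. The Haar
exponent is therefore not optimal for any such state at these rates.
Theorem~\ref{thm:page} gives a closed form for the one-shot error, up to a
universal constant, when there is no side information and at most half of
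the qubits are retained. As in~\cite{CGLQ}, the converses concern the
ensemble average. We do not determine the exponent of the best individual
unitary. Table~\ref{tab:exponents} lists the exponents.

The one-shot converse uses the truncation method of Haagerup and
Musat~\cite{HM}, which Regula and Cheng~\cite{RC} adapted to hashing. It
needs an operator-valued fourth-moment bound for stabilizer states, which
we prove directly. The moments of stabilizer states were studied
in~\cite{KG,ZKGG,GNW}, and scalar fourth moments were used in~\cite{KZG} to
bound the distinguishing power of Clifford measurements. Norms involving a
partial transpose are familiar from noncommutative Khintchine inequalities
of second order~\cite{HP}. Our semidefinite program asks for a test that
is bounded in three different algebras at once. To evaluate it on tensor
powers, we show that an $L_1$ bound in any one of these algebras gives an
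operator-norm bound in the other two.

\begin{table}[ht]
\centering
\caption{Exponents of the expected trace-distance error.}
\label{tab:exponents}
\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}l@{}}
\toprule
\textbf{Protocol} & \textbf{Reliability function}\\
\midrule
Haar, partial trace \cite{CGLQ}
& $\displaystyle E_1=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}G_\alpha$\\
Clifford, partial trace (Theorem~\ref{thm:partial})
& $\displaystyle\max\{E_1,E_3\},\qquad
E_3=\sup_{1/2\le\beta<1}\frac{G_2-(1-\beta)M_\beta}{2\beta}$\\
Clifford, general channel (Theorem~\ref{thm:exponent})
& $\max\{E_1,E_2,E_3\}$\\
\bottomrule
\end{tabular*}\vspace{3pt}
{\normalfont\raggedright
The state is assumed not to be decoupled already, and the channel not to
be constant. Here $G_\alpha$ is the sum of the sandwiched conditional
entropies of the input state and of the Choi state of the channel, and
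$M_\beta$ is the sum of their conditional stabilizer R\'enyi entropies
\eqref{eq:magic}. The term $E_2$, defined in \eqref{eq:E2}, is the
analogue of $E_1$ for the partial transposes of the two states.\par}
\end{table}

Section~\ref{sec:prelim} introduces the three algebras and proves the
moment estimates. Section~\ref{sec:general} treats general channels, and
Section~\ref{sec:partial} specializes to the partial trace.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All Hilbert spaces are finite dimensional and logarithms are natural. We
write $|S|$ for the dimension of $S$ and $\pi_S=\id_S/|S|$. Identity
tensor factors are often omitted. For a Hermitian operator $Z$,
expressions such as $\{Z>0\}$ denote spectral projections.

Let $S$ be a system of qubits, $N=|S|$, and let $B$ be any system. We
write $\mathcal P_S$ for the set of the $N^2$ tensor products of the four
Hermitian Pauli matrices, including the identity. For an operator $Z$ on
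$SB$, let $Z^\Gamma$ be its transpose on $S$, and put
\[
Z_W:=\Tr_S[(W\otimes\id_B)Z],\qquad\text{so that}\qquad
Z=\frac1N\sum_{W\in\mathcal P_S}W\otimes Z_W .
\]
We use three \emph{representations} of $Z$:
\[
Z^{(1)}:=Z,\qquad Z^{(2)}:=Z^\Gamma,\qquad
Z^{(3)}:=\bigoplus_{W\in\mathcal P_S}Z_W .
\]
The first two lie in the algebra of operators on $SB$, which carries the
partial trace $\tr_1=\tr_2:=\Tr_S$. The third lies in an algebra of
block-diagonal operators, which carries
$\tr_3(\bigoplus_WZ_W):=N^{-1}\sum_WZ_W$. In representation $j$, the norms
$\|\cdot\|_p$ are taken with respect to the trace
$\tau_j:=\Tr_B\circ\tr_j$, and $\|\cdot\|_\infty$ is the operator norm.
Each map $Z\mapsto Z^{(j)}$ is a linear bijection onto its algebra. It
preserves adjoints and tensor products, and it commutes with left and
right multiplication by operators on $B$. Since $W^\T=\pm W$, the Pauli
expansion gives the Parseval identity
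\begin{equation}\label{eq:parseval}
\tr_j\bigl(Z^{(j)}\widetilde Z^{(j)}\bigr)=\Tr_S(Z\widetilde Z),
\qquad j=1,2,3.
\end{equation}
For Hermitian $Z$, define
\[
\|Z\|_{\mathrm r}:=\|\Tr_SZ^2\|_\infty^{1/2},\qquad
\|Z\|_\sharp:=\max\bigl\{\|Z\|_{\mathrm r},\ \|Z^{(1)}\|_\infty,\
\|Z^{(2)}\|_\infty,\ \|Z^{(3)}\|_\infty\bigr\}.
\]
Both are norms, because $\sqrt N\|Z\|_{\mathrm r}$ is the operator norm of
the block row $(Z_W)_W$. For Hermitian $T$ on $B$ and Hermitian
$\widetilde Z$ on a second pair of systems, the definition gives
\begin{equation}\label{eq:submult}
\|TZT\|_\sharp\le\|T\|_\infty^2\|Z\|_\sharp,\qquad
\|Z\otimes\widetilde Z\|_\sharp\le\|Z\|_\sharp\|\widetilde Z\|_\sharp .
\end{equation}

Let $\rho_{SB}$ be a state. We always restrict $B$ to the support of
$\rho_B$. For $\alpha\ge1$, set
\begin{equation}\label{eq:nu}
\nu_j(\alpha;\rho):=\inf_{\sigma}
\bigl\|\sigma^{\frac{1-\alpha}{2\alpha}}\rho^{(j)}
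\sigma^{\frac{1-\alpha}{2\alpha}}\bigr\|_\alpha ,
\end{equation}
where $\sigma$ ranges over the full-rank states on $B$. The sandwiched
R\'enyi conditional entropy is
\[
H_\alpha^*(S|B)_\rho=\frac{\alpha}{1-\alpha}\log\nu_1(\alpha;\rho),
\]
with the von Neumann conditional entropy as its value at $\alpha=1$. It is
additive on tensor products and nonincreasing in $\alpha$, and it lies in
$[-\log N,\log N]$~\cite{Tomamichel}. By \eqref{eq:parseval}, the three
functions minimized in \eqref{eq:nu} coincide at $\alpha=2$.

For $1/2\le\beta<1$, we define the \emph{conditional stabilizer R\'enyi
entropy}
\begin{equation}\label{eq:magic}
M_\beta(S|B)_\rho:=\frac1{1-\beta}\biggl[H_2^*(S|B)_\rho
+\log\inf_\sigma\frac1N\sum_{W\in\mathcal P_S}
\Tr\bigl|\sigma^{\frac{1-2\beta}{4\beta}}\rho_W\,
\sigma^{\frac{1-2\beta}{4\beta}}\bigr|^{2\beta}\biggr].
\end{equation}
Equivalently,
\begin{equation}\label{eq:nu3}
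-\log\nu_3(2\beta;\rho)
=\frac{H_2^*(S|B)_\rho-(1-\beta)M_\beta(S|B)_\rho}{2\beta}.
\end{equation}
If $B$ is trivial and $\rho=\varphi$ is pure, then \eqref{eq:magic} is the
stabilizer R\'enyi entropy
$M_\beta(\varphi)=(1-\beta)^{-1}\log\bigl(N^{-1}\sum_W|\Tr\varphi W|^{2\beta}\bigr)$
of~\cite{LOH}.

The three representations are related by an inequality of
Hausdorff--Young type.

\begin{lemma}[Complementarity]\label{lem:hy}
If $Z$ is Hermitian and $i\ne j$, then
\[
\|Z^{(i)}\|_\infty\le\bigl\|\tr_j|Z^{(j)}|\bigr\|_\infty .
\]
In particular, if $0\le Z^{(j)}\le\id$ and $\tr_jZ^{(j)}\le\id_B$ for some
$j$, then $\|Z\|_\sharp\le1$.
\end{lemma}

\begin{proof}
By splitting $Z^{(j)}$ into positive and negative parts, it suffices to
show that $Z^{(j)}\ge0$ implies $\pm Z^{(i)}\le\id\otimes\tr_jZ^{(j)}$.
For $\{i,j\}=\{1,2\}$, this holds because the maps
$K\mapsto(\Tr K)\id\pm K^\T$ are completely positive: their Choi matrices
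are the identity plus or minus the swap. For $i=3$, use
$Z_W=\Tr_S[WZ]=\Tr_S[W^\T Z^\Gamma]$ and $\pm W\le\id$. For $j=3$, use
$\pm W\otimes Z_W\le\id\otimes Z_W$ in the Pauli expansions of $Z$ and
$Z^\Gamma$. The last assertion follows because, in addition,
$\Tr_SZ^2=\tr_j(Z^{(j)})^2\le\tr_jZ^{(j)}$.
\end{proof}

\subsection{Moments of random stabilizer states}

\begin{lemma}[Operator-valued moment bounds]\label{lem:moments}
Let $\psi$ be the density matrix of a uniformly random pure stabilizer
state on $S$, and put $\xi_W=\Tr\psi W$. Let $Y$ be Hermitian on $SB$,
with $\Tr_SY=0$ and $\|Y\|_\sharp\le1$, and set $F=\sum_W\xi_WY_W$. Then,
for every $W\ne\id$,
\[
\E F^4\le15\,\id,\qquad
N\,\E[\xi_W^2F^2]\le3\,\id,\qquad
N\,\E[\psi\otimes F^2]\le3\,\id,\qquad
N\,\E[\psi^\T\otimes F^2]\le3\,\id .
\]
\end{lemma}

\begin{proof}
\emph{Stabilizer combinatorics.}
Let $N=2^\ell$. Label the Pauli operators as $W_a$,
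$a\in\mathbb F_2^{2\ell}$, with $W_0=\id$, and abbreviate
$\xi_a=\xi_{W_a}$ and $Z_a=Z_{W_a}$. Write
\[
W_aW_b=\chi(a,b)W_bW_a,\qquad W_aW_{a+s}=\varepsilon(a,s)W_s .
\]
Then $\varepsilon(a,s)=\pm1$ if $\chi(a,s)=1$, and
$\varepsilon(a,s)=\pm\mathrm i$ otherwise. The symmetric $N^2\times N^2$
sign matrix $\chi$ has orthogonal rows, so its norm is $N$. The hypotheses
give $Y_0=0$, $Y_a^2\le\id$, and $\sum_aY_a^2\le N\id$.

The set $L=\{a:\xi_a\ne0\}$ is a uniformly random maximal isotropic
subspace. For $a\in L$, we have $\xi_a=\pm1$ and $W_a\psi=\xi_a\psi$.
There are $\prod_{i=1}^\ell(2^i+1)$ maximal isotropic subspaces~\cite{AG}.
Those containing a fixed isotropic subspace of dimension $r$ correspond to
the maximal isotropic subspaces for $\ell-r$ qubits. Hence $L$ contains
that subspace with probability
\[
p_r:=\prod_{i=0}^{r-1}\frac1{2^{-i}N+1},\qquad\text{and}\qquad
p_1\le\frac1N,\quad p_2\le\frac2{N^2},\quad p_3\le\frac8{N^3}.
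\]

\emph{Decomposition of $F^2$.}
Write $F^2=\sum_sF_{[s]}$ with the Hermitian operators
$F_{[s]}=\sum_a\xi_a\xi_{a+s}Y_aY_{a+s}$. Replacing $\psi$ by
$W_b\psi W_b$ preserves its distribution and multiplies both $\xi_s$ and
$F_{[s]}$ by $\chi(s,b)$. Therefore
\begin{equation}\label{eq:orth}
\E F^4=\sum_s\E F_{[s]}^2,\qquad
\E[\xi_sF^2]=\E[\xi_sF_{[s]}],\qquad
\E[\xi_a^2F^2]=\E[\xi_a^2F_{[0]}].
\end{equation}
Fix $s\ne0$. If $\chi(a,s)=-1$, then $a$ and $a+s$ cannot both lie in $L$.
If $\chi(a,s)=1$, then $\xi_a\xi_{a+s}=\varepsilon(a,s)\xi_s\xi_a^2$. Thus
\[
F_{[s]}=\xi_s\sum_{a\in I_s}\xi_a^2\,z_{s,a},\qquad
z_{s,a}:=\varepsilon(a,s)Y_aY_{a+s},\qquad
I_s:=\{a\notin\{0,s\}:\chi(a,s)=1\}.
\]
Put $R=Y^2+((Y^\Gamma)^2)^\Gamma$. Then
$R=N^{-2}\sum_{a,b}(W_aW_b+W_bW_a)\otimes Y_aY_b$, so
\begin{equation}\label{eq:R}
\sum_{a\in I_s}z_{s,a}=\frac N2R_s .
\end{equation}
Lemma~\ref{lem:hy} and $\Tr_S(Y^\Gamma)^2=\Tr_SY^2\le\id$ give
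$\|R\|_\infty\le2$. Since $Y^4\le Y^2$ and $(Y^\Gamma)^4\le(Y^\Gamma)^2$,
we also have
$\|R\|_{\mathrm r}\le\|Y^2\|_{\mathrm r}+\|(Y^\Gamma)^2\|_{\mathrm r}\le2$.

\emph{The fourth moment.}
Let $J$ denote an all-ones matrix and $I$ an identity matrix. If a real
symmetric matrix satisfies $K\le uJ+vI$, then arbitrary operators $z_a$
satisfy
\begin{equation}\label{eq:gram}
\sum_{a,b}K_{ab}z_a^*z_b\le
u\Bigl(\sum_az_a\Bigr)^*\Bigl(\sum_az_a\Bigr)+v\sum_az_a^*z_a .
\end{equation}
For $a,b\ne0$, we have
$\Pr\{a,b\in L\}=\frac{p_2}2(1+\chi(a,b))+(p_1-p_2)\delta_{ab}$.
This matrix is at most $N^{-2}J+2N^{-1}I$. Applying \eqref{eq:gram} to
$F_{[0]}=\sum_{a\neq 0}\xi_a^2Y_a^2$ gives
\[
\E F_{[0]}^2\le\frac1{N^2}\Bigl(\sum_aY_a^2\Bigr)^2
+\frac2N\sum_aY_a^4\le3\,\id .
\]
For $s\ne0$ and $a,b\in I_s$,
\[
\Pr\{s,a,b\in L\}=\frac{p_3}2(1+\chi(a,b))
+(p_2-p_3)(\delta_{a,b}+\delta_{a+s,b}).
\]
This matrix is at most $4N^{-3}J+8N^{-2}I$. By \eqref{eq:gram} and
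\eqref{eq:R},
\[
\sum_{s\ne0}\E F_{[s]}^2
\le\frac1N\sum_sR_s^2+\frac8{N^2}\sum_{a,b}Y_bY_a^2Y_b
\le\Tr_SR^2+8\,\id\le12\,\id .
\]
With \eqref{eq:orth}, this proves $\E F^4\le15\,\id$.

\emph{The weighted second moments.}
For $a\ne0$, \eqref{eq:orth} gives
$\E[\xi_a^2F^2]\le p_1Y_a^2+p_2\sum_bY_b^2\le3N^{-1}\id$.
Next, $N\psi=\sum_s\xi_sW_s$. By \eqref{eq:orth} and \eqref{eq:R},
\[
N\,\E[\psi\otimes F^2]
=p_1\,\id\otimes\sum_aY_a^2+\frac{Np_2}2\bigl(NR-\id\otimes R_0\bigr)
\le3\,\id ,
\]
where we used $R_0=2\Tr_SY^2\ge0$ and $R\le2\,\id$. Finally, $\psi^\T$ is
also a uniformly random stabilizer state, $Y^\Gamma$ satisfies the same
hypotheses as $Y$, and replacing $(\psi,Y)$ by $(\psi^\T,Y^\Gamma)$ leaves
$F$ unchanged. This gives the last bound.
\end{proof}

\subsection{Lemmas for the reliability function}
From now on, $\theta:=(\alpha-1)/\alpha$, so that $\alpha\in[1,2]$
corresponds to $\theta\in[0,1/2]$. The first lemma bounds the value of a
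test from above.

\begin{lemma}\label{lem:holder}
Let $X,Y$ be Hermitian on $SB$, with $\|Y\|_{\mathrm r}\le1$ and
$\|Y^{(j)}\|_\infty\le1$ for some $j$. For every $\alpha\in[1,2]$ and every
full-rank state $\sigma$ on $B$,
\[
\Tr XY\le\|\sigma^{-\theta/2}X^{(j)}\sigma^{-\theta/2}\|_\alpha .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:parseval} and H\"older's inequality, it suffices to show that
$\|\sigma^{\theta/2}Y^{(j)}\sigma^{\theta/2}\|_{1/\theta}\le1$. This is a
hypothesis if $\theta=0$. Let $\theta>0$. The order relation
$-K'\le K\le K'$ implies $\|K\|_p\le\|K'\|_p$, as one sees by pinching in
an eigenbasis of $K$. Together with the Araki--Lieb--Thirring
inequality~\cite{Araki} and $1/\theta\ge2$, this gives
\[
\tau_j\bigl|\sigma^{\theta/2}Y^{(j)}\sigma^{\theta/2}\bigr|^{1/\theta}
\le\tau_j\bigl(\sigma^{\theta/2}|Y^{(j)}|\sigma^{\theta/2}\bigr)^{1/\theta}
\le\tau_j\bigl(\sigma|Y^{(j)}|^{1/\theta}\bigr)
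\le\Tr[\sigma\Tr_SY^2]\le1.\qedhere
\]
\end{proof}

The tests in the converse are built from an optimizer of \eqref{eq:nu}.
For $\mu\ge0$ in the $j$th algebra with $\tau_j(\mu)=1$, write
$H(\mu)=-\tau_j(\mu\log\mu)$. For a state $\sigma$ on $B$, write
$H(\sigma)=-\Tr\sigma\log\sigma$.

\begin{lemma}[Optimal reference state]\label{lem:optimal}
Let $\rho_{SB}$ be a state, $j\in\{1,2,3\}$, and $\alpha\in[1,2]$. The
infimum in \eqref{eq:nu} is attained at a full-rank state $\sigma$ for
which
\[
\mu:=\nu_j(\alpha;\rho)^{-\alpha}\,
\bigl|\sigma^{-\theta/2}\rho^{(j)}\sigma^{-\theta/2}\bigr|^\alpha
\qquad\text{satisfies}\qquad\tr_j\mu=\sigma .
\]
For this $\sigma$,
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\Big|_{t=\theta}
\log\bigl\|\sigma^{-t/2}\rho^{(j)}\sigma^{-t/2}\bigr\|_{1/(1-t)}
=H(\sigma)-H(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Let $V\ne0$ and $K$ be Hermitian. The rank of $e^{tK}Ve^{tK}$ does not
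depend on $t$, so its nonzero eigenvalues stay away from zero locally.
Hence $\|e^{tK}Ve^{tK}\|_p$ is smooth in $(t,p)$ for $p>0$. With
$\mu_p=|V|^p/\|V\|_p^p$ and $\tau$ the relevant trace, differentiation
gives
\begin{equation}\label{eq:two-derivatives}
\frac d{dt}\Big|_{t=0}\log\|e^{tK}Ve^{tK}\|_p=2\tau(K\mu_p),\qquad
\frac{d}{d(1/p)}\log\|V\|_p=H(\mu_p).
\end{equation}

If $\theta=0$, every $\sigma$ is optimal, and we choose $\sigma=\tr_j\mu$.
This state dominates a positive multiple of $\rho_B$, so it has full rank.

Let $\theta>0$. The operator $\sigma^{-\theta/2}\rho_B\sigma^{-\theta/2}$
is the image of $\sigma^{-\theta/2}\rho^{(j)}\sigma^{-\theta/2}$ under a
linear map that does not depend on $\sigma$. Since $\rho_B>0$, the
objective diverges as $\sigma$ approaches a singular state, and a
full-rank minimizer $\sigma$ exists. For invertible $T$ on $B$, consider
\[
\Psi(T)=\|T\rho^{(j)}T^*\|_\alpha\,\|(TT^*)^{-1}\|_{1/\theta},
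\]
where the second norm is the Schatten norm on $B$. This function is
unchanged when $T$ is multiplied on the left by a unitary or a positive
scalar. By polar decomposition, it is minimal at $T=\sigma^{-\theta/2}$.
Differentiating $\log\Psi(e^{tK}\sigma^{-\theta/2})$ at $t=0$ with
\eqref{eq:two-derivatives} gives $2\Tr[K\tr_j\mu]-2\Tr K\sigma=0$ for every
Hermitian $K$ on $B$. Thus $\tr_j\mu=\sigma$.

In both cases, \eqref{eq:derivative} follows from the chain rule and
\eqref{eq:two-derivatives} with $K=-\frac12\log\sigma$ and $1/p=1-t$.
\end{proof}

The last lemma combines three approximations of one operator, each bounded
in a single representation, into one that is bounded in all three. The
argument is in the spirit of Wolff's reiteration theorem~\cite{Wolff}.

\begin{lemma}[Simultaneous truncation]\label{lem:glue}
Let $V,Z_1,Z_2,Z_3$ be Hermitian operators on $SB$ such that
\[
\|Z_j\|_{\mathrm r}\le1,\qquad\|Z_j^{(j)}\|_\infty\le1,\qquad
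\|Z_j-V\|_2\le\epsilon\qquad(j=1,2,3).
\]
Then some Hermitian $Z$ satisfies $\|Z\|_\sharp\le21$ and
$\|Z-V\|_2\le5\epsilon$.
\end{lemma}

\begin{proof}
For Hermitian $R$, define $t_j(R)$ by
$t_j(R)^{(j)}=R^{(j)}\{|R^{(j)}|>1\}$. Since
$|t_j(R)^{(j)}|\le(R^{(j)})^2$, Lemma~\ref{lem:hy} and \eqref{eq:parseval}
give
\[
\|t_j(R)^{(i)}\|_\infty\le\|R\|_{\mathrm r}^2\qquad(i\ne j).
\]
The remainder $R-t_j(R)$ has operator norm at most one in representation
$j$. Its norms $\|\cdot\|_{\mathrm r}$ and $\|\cdot\|_2$ are at most those
of $R$.

Take $R=Z_1-Z_2$, so that $\|R\|_{\mathrm r}\le2$ and
$\|R\|_2\le2\epsilon$, and put
\[
\widetilde Z:=Z_1-t_2(R)=Z_2+\bigl(R-t_2(R)\bigr).
\]
The first expression gives $\|\widetilde Z^{(1)}\|_\infty\le5$. The second
gives $\|\widetilde Z^{(2)}\|_\infty\le2$,
$\|\widetilde Z\|_{\mathrm r}\le3$, and
$\|\widetilde Z-V\|_2\le3\epsilon$. Now take
$\widetilde R=\widetilde Z-Z_3$, so that $\|\widetilde R\|_{\mathrm r}\le4$
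and $\|\widetilde R\|_2\le4\epsilon$, and put
\[
Z:=\widetilde Z-t_3(\widetilde R)
=Z_3+\bigl(\widetilde R-t_3(\widetilde R)\bigr).
\]
The first expression bounds $\|Z^{(1)}\|_\infty$ and $\|Z^{(2)}\|_\infty$
by $21$. The second gives $\|Z^{(3)}\|_\infty\le2$,
$\|Z\|_{\mathrm r}\le5$, and $\|Z-V\|_2\le5\epsilon$.
\end{proof}

\section{Decoupling by a general channel}\label{sec:general}

\subsection{Problem statement and main result}

\begin{definition}[Clifford decoupling]\label{def:clifford}
Let $A$ consist of $m\ge1$ qubits, and put $d=2^m$. Let $\rho_{AE}$ be a
state and $\mathcal T$ a channel from $A$ to $C$. Its Choi state is
$\omega_{A'C}=(\operatorname{id}\otimes\mathcal T)(|\Phi\rangle\langle\Phi|)$,
where $A'$ is a copy of $A$ and $|\Phi\rangle=d^{-1/2}\sum_i|ii\rangle$.
With $U$ uniformly distributed on the Clifford group of $A$, the expected
error is
\[
\Delta(\rho,\mathcal T):=\frac12\E_U
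\bigl\|\mathcal T(U\rho_{AE}U^*)-\omega_C\otimes\rho_E\bigr\|_1 .
\]
\end{definition}

Following the joint treatment of state and channel in~\cite{CDG}, we put
\[
S=A'A,\qquad B=CE,\qquad N=d^2,\qquad X=\omega_{A'C}\otimes\rho_{AE}.
\]
A Hermitian operator $Y$ on $SB$ is \emph{centered} if $\Tr_AY=0$ and
$\Tr_{A'}Y=0$. Define
\begin{equation}\label{eq:sdp}
\kappa(\rho,\mathcal T):=\max\bigl\{\Tr XY:\ Y\text{ centered},\
\|Y\|_\sharp\le1\bigr\}.
\end{equation}
Written out, the norm constraint is
\[
-\id\le Y\le\id,\qquad-\id\le Y^\Gamma\le\id,\qquad\Tr_SY^2\le\id,\qquad
-\id\le\Tr_S[WY]\le\id\quad(W\in\mathcal P_S).
\]
The quadratic constraint is a linear matrix inequality by a Schur
complement, so \eqref{eq:sdp} is a semidefinite program.

\begin{theorem}[One-shot error]\label{thm:one-shot}
For every state and channel as in Definition~\ref{def:clifford},
\[
\frac1{26}\,\kappa(\rho,\mathcal T)\le\Delta(\rho,\mathcal T)
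\le\kappa(\rho,\mathcal T).
\]
\end{theorem}

At blocklength $n$, the unitary is drawn from the Clifford group of all
$mn$ qubits, and we write
$\Delta_n:=\Delta(\rho^{\otimes n},\mathcal T^{\otimes n})$. If
$\rho_{AE}=\pi_A\otimes\rho_E$, or if $\mathcal T$ is constant on states,
then $\Delta_n=0$ for every $n$. For the remaining cases, put
\[
G_\alpha:=H_\alpha^*(A|E)_\rho+H_\alpha^*(A'|C)_\omega,\qquad
M_\beta:=M_\beta(A|E)_\rho+M_\beta(A'|C)_\omega ,
\]
and
\begin{align}
E_1&:=\max_{1\le\alpha\le2}\frac{\alpha-1}\alpha G_\alpha,\label{eq:E1}\\
E_2&:=\sup_{1\le\alpha\le2}
-\log\bigl[\nu_2(\alpha;\rho)\,\nu_2(\alpha;\omega)\bigr],\label{eq:E2}\\
E_3&:=\sup_{1/2\le\beta<1}
\Bigl\{\frac{G_2}2+\frac{1-\beta}{2\beta}\,(G_2-M_\beta)\Bigr\}.
\label{eq:E3}
\end{align}
The quantity $E_1$ is the achievable exponent of Cheng, Dupuis, and
Gao~\cite[Theorem~2]{CDG}.

\begin{theorem}[Reliability function]\label{thm:exponent}
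In the setting of Definition~\ref{def:clifford}, suppose that
$\rho_{AE}\ne\pi_A\otimes\rho_E$ and that $\mathcal T$ is not constant.
Then
\begin{equation}\label{eq:exponent}
\lim_{n\to\infty}-\frac1n\log\Delta_n=\ECl:=\max\{E_1,E_2,E_3\},
\end{equation}
and $\Delta_n\le e^{-n\ECl}$ for every $n$. Moreover,
\begin{equation}\label{eq:double}
E_1\le\ECl\le\sup_{\alpha>1}\frac{\alpha-1}\alpha G_\alpha\le2E_1 .
\end{equation}
\end{theorem}

In particular, the exponent of~\cite{CDG} is exact for Clifford unitaries
whenever the supremum in \eqref{eq:double} is attained at an order
$\alpha\le2$.

\subsection{The one-shot error}

\begin{proof}[Proof of Theorem~\ref{thm:one-shot}]
\emph{Reduction to stabilizer states.}
Let $\Phi_U$ be the density matrix of $(\id\otimes U^*)|\Phi\rangle$, and
put $\xi_W=\Tr\Phi_UW$. For $W=Q\otimes P$ with $Q\in\mathcal P_{A'}$ and
$P\in\mathcal P_A$, we have $\xi_W=d^{-1}\Tr[Q^\T UPU^*]$. Hence
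$UPU^*=\sum_Q\xi_{Q\otimes P}Q^\T$. Since
$\omega_Q=d^{-1}\mathcal T(Q^\T)$, the Pauli expansion of $\rho$ gives
\[
\Theta(U):=\mathcal T(U\rho U^*)-\omega_C\otimes\rho_E
=\sum_{W\in\mathcal P^\circ}\xi_WX_W,\qquad
\mathcal P^\circ:=\{Q\otimes P:Q\ne\id,\ P\ne\id\}.
\]
Here we used that $\xi_{Q\otimes P}=0$ when exactly one of $Q,P$ is the
identity. A Hermitian operator is centered precisely when its Pauli
coefficients vanish outside $\mathcal P^\circ$.

For Clifford $U$, we have $\xi_W\in\{0,\pm1\}$. The Clifford group acts
transitively on the non-identity Pauli operators up to sign, and it
contains the Pauli operators. Consequently,
\begin{equation}\label{eq:design}
\E\,\Phi_U=\pi_S,\qquad
\E[\xi_W\xi_{W'}]=\frac{\delta_{WW'}}{N-1}\quad(W,W'\in\mathcal P^\circ).
\end{equation}
Up to phases, there are $4^m2^{m^2}\prod_{i=1}^m(4^i-1)$ Clifford
unitaries~\cite{KS}, and they give distinct stabilizer states $\Phi_U$.
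There are $4^m\prod_{i=1}^{2m}(2^i+1)$ stabilizer states on $S$~\cite{AG}.
The ratio of these numbers is
\[
\frac{\prod_{i=1}^m(1-4^{-i})}{\prod_{i=1}^{2m}(1+2^{-i})}
\ge\prod_{i=1}^\infty(1-2^{-i})>\frac14 .
\]
All integrands in Lemma~\ref{lem:moments} are positive semidefinite. That
lemma therefore holds with $\Phi_U$ in place of $\psi$, once its constants
$15$ and $3$ are replaced by $60$ and $12$.

\emph{From functions of $U$ to centered tests.}
For a function $g(U)$ with values in the Hermitian operators on $B$, define
\[
\Lambda(g):=(N-1)\,\E\bigl[(\Phi_U-\pi_S)\otimes g(U)\bigr].
\]
This operator is centered, with $\Lambda(g)_W=(N-1)\E[\xi_Wg]$ for
$W\in\mathcal P^\circ$. By \eqref{eq:parseval},
\begin{equation}\label{eq:pairing}
\Tr X\Lambda(g)=\frac{N-1}N\,\E\Tr[\Theta g].
\end{equation}
Expanding $\E\bigl(g-\sum_W\xi_W\Lambda(g)_W\bigr)^2\ge0$ with
\eqref{eq:design} gives the Bessel inequality
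\begin{equation}\label{eq:bessel}
\Tr_S\Lambda(g)^2\le\E g^2 .
\end{equation}
If $-\bar g\le g\le\bar g$ pointwise, then
\begin{equation}\label{eq:majorant}
\begin{aligned}
\|\Lambda(g)\|_\infty&\le(N-1)\|\E[\Phi_U\otimes\bar g]\|_\infty
+\tfrac{N-1}N\|\E\bar g\|_\infty,\\
\|\Lambda(g)^\Gamma\|_\infty&\le(N-1)\|\E[\Phi_U^\T\otimes\bar g]\|_\infty
+\tfrac{N-1}N\|\E\bar g\|_\infty,\\
\|\Lambda(g)_W\|_\infty&\le(N-1)\|\E[\xi_W^2\bar g]\|_\infty
\qquad(W\in\mathcal P^\circ).
\end{aligned}
\end{equation}
The last line uses $|\xi_W|=\xi_W^2$.

\emph{The upper bound.}
Take $g=\sgn\Theta$ and $\bar g=\id$. By \eqref{eq:design},
\eqref{eq:bessel}, and \eqref{eq:majorant}, we have
$\|\Lambda(g)\|_\sharp\le2(N-1)/N$. Then \eqref{eq:pairing} gives
$2\Delta=\E\Tr[\Theta g]\le2\kappa$.

\emph{The lower bound.}
Let $Y$ attain the maximum in \eqref{eq:sdp}, and put
$F=\sum_W\xi_WY_W$. By \eqref{eq:design}, we have $\Lambda(F)=Y$ and
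$\E F^2\le\frac N{N-1}\id$. Let $g_0$ be obtained from $F$ by clipping its
eigenvalues to $[-13/2,13/2]$, and let $g=F-g_0$. The scalar inequality
$|x|-13/2\le x^2/26$ gives
\[
-\frac{F^2}{26}\le g\le\frac{F^2}{26},\qquad g^2\le\frac{F^4}{26^2}.
\]
Inserting the moment bounds for $\Phi_U$ into \eqref{eq:bessel} and
\eqref{eq:majorant} yields
\[
\|\Lambda(g)\|_\sharp\le\frac1{26}\max\{\sqrt{60},\,12+1,\,12\}=\frac12 .
\]
Therefore, by \eqref{eq:pairing},
\[
\kappa=\Tr X\Lambda(g_0)+\Tr X\Lambda(g)
\le\frac{13}2\,\E\|\Theta\|_1+\frac\kappa2=13\Delta+\frac\kappa2 .
\]
This proves $\kappa\le26\Delta$.
\end{proof}

\subsection{The reliability function}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Put $f_j(\alpha)=\nu_j(\alpha;\omega)\nu_j(\alpha;\rho)$. By
\eqref{eq:nu3} and $f_3(2)=f_1(2)$,
\begin{equation}\label{eq:min}
e^{-\ECl}=\inf\{f_j(\alpha):j\in\{1,2,3\},\ 1\le\alpha\le2\}.
\end{equation}
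We first check that this infimum is attained. On a compact subinterval of
$(1,2]$, the divergence argument in Lemma~\ref{lem:optimal} confines the
minimizers in \eqref{eq:nu} to a compact set of full-rank states. So
$\nu_j(\cdot\,;\rho)$ is continuous on $(1,2]$. H\"older's inequality
gives $\nu_j(1;\rho)\le d^{\theta}\nu_j(\alpha;\rho)$, because
$\tau_j(\id\otimes\sigma)=d$ in each representation for the pair $AE$.
Hence $\nu_j(\cdot\,;\rho)$ is lower semicontinuous at $1$. The same holds
for $\omega$, so the infimum is attained.

\emph{Removing the centering constraint.}
Let $K_n=\max\{\Tr X^{\otimes n}Y:\|Y\|_\sharp\le1\}$ and
$\kappa_n=\kappa(\rho^{\otimes n},\mathcal T^{\otimes n})$. The tensor
product of a centered operator on one copy with any Hermitian operator on
the other copies is centered. With \eqref{eq:submult}, this gives
\begin{equation}\label{eq:centering}
\kappa_1K_{n-1}\le\kappa_n\le K_n .
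\end{equation}
The operator
$Y=(\omega-\pi_{A'}\otimes\omega_C)\otimes(\rho-\pi_A\otimes\rho_E)$ is
centered, and it is nonzero by hypothesis. Since $\Tr XY=\Tr Y^2>0$, we
have $\kappa_1>0$. By Theorem~\ref{thm:one-shot}, the sequences $\Delta_n$
and $K_n$ thus have the same exponential rate.

\emph{The direct bound.}
Apply Lemma~\ref{lem:holder} to $X^{\otimes n}$ with the reference state
$(\sigma_C\otimes\sigma_E)^{\otimes n}$, and optimize over $\sigma_C$,
$\sigma_E$, $j$, and $\alpha$. This gives
$\Delta_n\le\kappa_n\le K_n\le e^{-n\ECl}$.

\emph{Optimality conditions.}
Let $(j,\alpha)$ attain the minimum in \eqref{eq:min}. Let $\sigma_C$ and
$\sigma_E$ be the states that Lemma~\ref{lem:optimal} provides for
$\omega$ and $\rho$, and put
\[
\sigma=\sigma_C\otimes\sigma_E,\qquad
V=e^{\ECl}\,\sigma^{-\theta/2}X\sigma^{-\theta/2},\qquad
\mu=|V^{(j)}|^\alpha,\qquad h=H(\mu)-H(\sigma).
\]
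Then $\mu$ is the tensor product of the two operators from that lemma, so
$\tr_j\mu=\sigma$. The function
$t\mapsto\|\sigma^{-t/2}X^{(j)}\sigma^{-t/2}\|_{1/(1-t)}$ is at least
$e^{-\ECl}$ on $[0,1/2]$, with equality at $t=\theta$. By
\eqref{eq:derivative}, applied to both tensor factors, its logarithmic
derivative at $\theta$ is $-h$. Hence
\begin{equation}\label{eq:sign}
h\le0\quad\text{if }\theta<\tfrac12,\qquad\qquad
h\ge0\quad\text{if }\theta>0 .
\end{equation}

Fix $\eta>0$, and write $\sigma_n,V_n,\mu_n$ for the $n$th tensor powers.
Let $\Pi$ be the spectral projection of $\sigma_n$ for the interval
$[e^{-n(H(\sigma)+\eta)},e^{-n(H(\sigma)-\eta)}]$. Let $\Xi$ be the
spectral projection of $\mu_n$ for the interval
$[e^{-n(H(\mu)+\eta)},e^{-n(H(\mu)-\eta)}]$. By the law of large numbers,
$\Tr\sigma_n\Pi\to1$ and $\tau_j(\mu_n\Xi)\to1$. Since
$V_n^{(j)}=\mu_n^{1/2}\mu_n^{1/2-\theta}\sgn V_n^{(j)}$, H\"older's
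inequality gives
\begin{equation}\label{eq:gentle}
\bigl\|(V_n-\Pi V_n\Pi)^{(j)}\bigr\|_\alpha
\le2\bigl\|(\id-\Pi)\mu_n^{1/2}\bigr\|_2
=2\bigl(\Tr\sigma_n(\id-\Pi)\bigr)^{1/2}\longrightarrow0 .
\end{equation}
Put $T=\Pi\sigma_n^{-\theta/2}$. For every Hermitian $Z$,
\begin{equation}\label{eq:value}
\Tr[X^{\otimes n}\,TZT]=e^{-n\ECl}\Tr[\Pi V_n\Pi\,Z],\qquad
\|T\|_\infty^2\le e^{n\theta(H(\sigma)+\eta)} .
\end{equation}

\emph{The converse when $\alpha<2$.}
By \eqref{eq:sign}, we have $h\le0$ and $\theta h=0$. Let
$\Xi_\pm=\Xi\{\pm V_n^{(j)}>0\}$, and define $Y_\pm$ by
\[
Y_\pm^{(j)}=T\,\Xi_\pm\mu_n^\theta\,T\ \ge0 .
\]
Then $\|Y_\pm^{(j)}\|_\infty\le e^{n\theta(2\eta-h)}\le e^{2n\eta}$. Since
$\Xi_\pm\mu_n^\theta\le e^{n(1-\theta)(H(\mu)+\eta)}\mu_n$ and
$\tr_j\mu_n=\sigma_n$, we also have
\[
\tr_jY_\pm^{(j)}\le e^{n(1-\theta)(H(\mu)+\eta)}\,\Pi\sigma_n^{1-\theta}
\le e^{n(1-\theta)(h+2\eta)}\id\le e^{2n\eta}\id .
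\]
Lemma~\ref{lem:hy} now gives $\|Y_+-Y_-\|_\sharp\le2e^{2n\eta}$. Next,
\[
\tau_j\bigl(V_n^{(j)}(\Xi_+-\Xi_-)\mu_n^\theta\bigr)=\tau_j(\mu_n\Xi)\to1,
\qquad\|(\Xi_+-\Xi_-)\mu_n^\theta\|_{1/\theta}\le1 .
\]
By \eqref{eq:gentle}, \eqref{eq:value}, \eqref{eq:parseval}, and H\"older's
inequality, it follows that
$\Tr[X^{\otimes n}(Y_+-Y_-)]=(1+o(1))e^{-n\ECl}$. Thus
\[
K_n\ge\bigl(\tfrac12-o(1)\bigr)e^{-n(\ECl+2\eta)} .
\]

\emph{The converse when $\alpha=2$.}
At $\alpha=2$, the three minimization problems coincide. Hence $(j,2)$
attains \eqref{eq:min} for every $j$, with the same $\sigma$ and $V$, and
$\tr_j(V^{(j)})^2=\sigma$ for every $j$ by \eqref{eq:parseval}. By
\eqref{eq:sign}, the entropy of $(V^{(j)})^2$ is at least $H(\sigma)$ for
$j=1,2,3$. Let $\Xi_j$ be the projection $\Xi$ for representation $j$. Put
$\lambda=e^{-n(H(\sigma)-\eta)/2}$, and define $Z_j$ by
\[
Z_j^{(j)}=\lambda^{-1}\,\Pi\,\Xi_jV_n^{(j)}\,\Pi .
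\]
The entropy inequality gives $\|Z_j^{(j)}\|_\infty\le1$. Also,
$\tr_j(Z_j^{(j)})^2\le\lambda^{-2}\Pi\sigma_n\Pi\le\id$, so
$\|Z_j\|_{\mathrm r}\le1$. By \eqref{eq:gentle},
\[
\|\lambda Z_j-V_n\|_2\le\|(\id-\Xi_j)V_n^{(j)}\|_2
+\|V_n-\Pi V_n\Pi\|_2\longrightarrow0 .
\]
Lemma~\ref{lem:glue}, applied to $V_n/\lambda$, yields $Z$ with
$\|Z\|_\sharp\le21$ and $\|\lambda Z-V_n\|_2\to0$. Let $Y=\lambda TZT$. By
\eqref{eq:submult} and \eqref{eq:value}, we have
$\|Y\|_\sharp\le21e^{n\eta}$. Since $\|V_n\|_2=1$, \eqref{eq:gentle} and
\eqref{eq:value} give $\Tr X^{\otimes n}Y=(1+o(1))e^{-n\ECl}$. Thus
\[
K_n\ge\bigl(\tfrac1{21}-o(1)\bigr)e^{-n(\ECl+\eta)} .
\]
As $\eta>0$ is arbitrary, $-n^{-1}\log K_n\to\ECl$ in both cases. This
proves \eqref{eq:exponent}.

\emph{Proof of \eqref{eq:double}.}
The conditional testing theorem \cite[Theorem~8]{CGLQ}, with reference
state $\pi_S$ and rate $\log N$, states that
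\[
\lim_{n\to\infty}-\frac1n\log\max\bigl\{\Tr X^{\otimes n}Y:
0\le Y\le\id,\ \Tr_{S^n}Y\le\id\bigr\}
=\sup_{\alpha>1}\frac{\alpha-1}\alpha H_\alpha^*(S|B)_X .
\]
By Lemma~\ref{lem:hy}, the maximum on the left is at most $K_n$. By
additivity, $H_\alpha^*(S|B)_X=G_\alpha$. This proves the second
inequality in \eqref{eq:double}. For $\alpha\ge2$, monotonicity gives
$\frac{\alpha-1}\alpha G_\alpha\le\max\{G_2,0\}\le2E_1$. Since $E_1\ge0$,
the third inequality follows.
\end{proof}

\section{Partial-trace decoupling}\label{sec:partial}

\subsection{Problem statement and main result}
Divide the qubits of $A$ into a retained system $C$ and a discarded system
$D$, with $c=|C|\ge2$ and $k=|D|$, and let $\mathcal T=\Tr_D$. The target
state is $\pi_C\otimes\rho_E$. For $\rho_{AE}\ne\pi_A\otimes\rho_E$, Cheng,
Gao, Li, and Qiu~\cite[Theorem~26]{CGLQ} proved that the expected error of
a Haar-random unitary on $A^n$ has the exact exponent
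\begin{equation}\label{eq:haar}
\EH=\max_{1\le\alpha\le2}\frac{\alpha-1}\alpha
\Bigl(H_\alpha^*(A|E)_\rho+\log\frac kc\Bigr).
\end{equation}

\begin{theorem}[Clifford versus Haar]\label{thm:partial}
Let $A$ be a system of qubits, $d=|A|$, and
$\rho_{AE}\ne\pi_A\otimes\rho_E$.
\begin{enumerate}
\item For $\mathcal T=\Tr_D$ with $c\ge2$,
\begin{equation}\label{eq:partial}
\ECl=\max\biggl\{\EH,\ \sup_{1/2\le\beta<1}
\frac{H_2^*(A|E)_\rho+\log(k/c)-(1-\beta)M_\beta(A|E)_\rho}{2\beta}\biggr\},
\end{equation}
and $\EH\le\ECl\le2\EH$.
\item Suppose also that $H_2^*(A|E)_\rho>-\log d$. Then there is a
constant $\gamma>0$, depending only on $\rho$, with the following
property. For every $b\ge1$ and every division of the qubits of $A^b$ into
$C$ and $D$ with $c\ge2$, the exponents for the state $\rho^{\otimes b}$
satisfy
\begin{equation}\label{eq:gap}
\ECl-\EH\ge b\gamma-2\log c .
\end{equation}
\end{enumerate}
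\end{theorem}

The hypotheses of the second part hold whenever
$-\log d<H_2^*(A|E)_\rho<\log d$. For every such state, the Clifford
exponent is strictly larger at all retention rates
$b^{-1}\log c<\gamma/2$.

\begin{remark}[Pure states]
Let $E$ be trivial, let $\rho=\varphi$ be pure, and let
$\ell:=\log(k/c)\ge0$. Then $\EH=\ell/2$, and \eqref{eq:partial} becomes
\[
\ECl=\frac\ell2+\sup_{1/2\le\beta<1}\frac{1-\beta}{2\beta}
\max\{\ell-M_\beta(\varphi),0\}.
\]
Up to the additive constant $-\log d$, the quantity $M_\beta(\varphi)$ is
the R\'enyi entropy of the distribution $(\Tr\varphi P)^2/d$, so it is
nonincreasing in $\beta$. Hence $\ECl>\EH$ exactly when
$\ell>M_1(\varphi):=\lim_{\beta\uparrow1}M_\beta(\varphi)$. For a
stabilizer state, $M_\beta(\varphi)=0$ and $\ECl=2\EH$, so the factor two
is attained. For copies of the magic state
$(|0\rangle+e^{\mathrm i\pi/4}|1\rangle)/\sqrt2$, we have
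$M_1=\frac12\log2$ per qubit. Clifford unitaries then have the larger
exponent exactly when fewer than a quarter of the qubits are retained.
\end{remark}

Without side information, the one-shot error can be read off from the
Pauli spectrum. The expression below is Holmstedt's formula for the
interpolation functional between $\ell_1$ and $\ell_2$~\cite{Holmstedt}.

\begin{theorem}[One-shot error without side information]\label{thm:page}
Let $E$ be trivial, let $\rho$ be any state of the qubit system $A=CD$,
and suppose that $2\le c\le k$. Let $v_1\ge v_2\ge\cdots$ be the numbers
$|\Tr\rho P|$ for $P\in\mathcal P_A\setminus\{\id\}$, and put
\[
\Sigma:=\frac1{k^2}\sum_{i\le k^2}v_i
+\frac1k\Bigl(\sum_{i>k^2}v_i^2\Bigr)^{1/2}.
\]
Then $\Sigma/70\le\Delta(\rho,\Tr_D)\le\Sigma$.
\end{theorem}

\subsection{The reliability function}

\begin{proof}[Proof of Theorem~\ref{thm:partial}, part 1]
The Choi state of $\Tr_D$ is the product of a maximally entangled state of
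Schmidt rank $c$ and a maximally mixed state of dimension $k$. Hence
$H_\alpha^*(A'|C)_\omega=\log(k/c)$ for all $\alpha$, and $E_1=\EH$. Its
nonzero Pauli coefficients are
\begin{equation}\label{eq:choi}
\omega_{Q\otimes\id}=Q^\T/c,\qquad Q\in\mathcal P_C .
\end{equation}
H\"older's inequality gives
$\|\sigma^{-\theta/2}Q^\T\sigma^{-\theta/2}\|_\alpha\ge\|Q^\T\|_1=c$, with
equality for all $Q$ at $\sigma=\pi_C$. Thus
$\nu_3(\alpha;\omega)^\alpha=c^2/d=c/k$, which means that
$M_\beta(A'|C)_\omega=0$. So $E_3$ is the supremum in \eqref{eq:partial}.

It remains to show that $E_2\le\EH$. The identities \eqref{eq:design} also
hold for the Haar measure, because the Clifford group is a $2$-design. The
upper bound in the proof of Theorem~\ref{thm:one-shot} used no other
property of the ensemble, except in the last line of \eqref{eq:majorant}.
The Haar error at blocklength $n$ is therefore at most
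$\Tr X^{\otimes n}Y$ for some Hermitian $Y$ with $\|Y\|_{\mathrm r}\le1$
and $\|Y^\Gamma\|_\infty\le1$. By Lemma~\ref{lem:holder} with $j=2$, it is
at most $e^{-nE_2}$. Since \eqref{eq:haar} is exact, $E_2\le\EH$.
Theorem~\ref{thm:exponent} now gives both assertions.
\end{proof}

\subsection{Haar unitaries are not optimal at low retention rates}

\begin{proof}[Proof of Theorem~\ref{thm:partial}, part 2]
Define
\[
u:=\frac1{d^2}\sum_{P\in\mathcal P_A}\|\rho_P\|_1,\qquad
w:=d^{-1/2}\nu_1(2;\rho)=\inf_\sigma\Bigl(\frac1{d^2}
\sum_{P\in\mathcal P_A}\|\sigma^{-1/4}\rho_P\sigma^{-1/4}\|_2^2\Bigr)^{1/2}.
\]
The entropy hypothesis says that $w<1$. By the Cauchy--Schwarz and
H\"older inequalities,
\[
u\le\Bigl(\frac1{d^2}\sum_P\|\rho_P\|_1^2\Bigr)^{1/2}\le w .
\]
If $u=w$, then all the norms $\|\rho_P\|_1$ equal $\|\rho_E\|_1=1$. This
gives $w=u=1$, a contradiction. Hence $\gamma:=\log(w/u)>0$.

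For the state $\rho^{\otimes b}$ we have $ck=d^b$. Taking $j=3$ and
$\alpha=1$ in \eqref{eq:min} gives
\begin{equation}\label{eq:gap-cl}
\ECl\ge-\log\Bigl[\frac{c^2}{d^b}\,(du)^b\Bigr]=-b\log u-2\log c .
\end{equation}
To bound the Haar exponent, fix $\alpha\in[1,2]$, put $s=\frac12-\theta$,
and take $\sigma$ and $\mu$ from Lemma~\ref{lem:optimal} for $\rho$ and
$j=1$. Since $\Tr_A\mu=\sigma$, we have $\mu\le d\,\id_A\otimes\sigma$.
Operator monotonicity gives $\mu^s\le d^s\,\id_A\otimes\sigma^s$, and
therefore
\[
\nu_1(2;\rho)\le\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\|_2
=\nu_1(\alpha;\rho)\,
\bigl\|\sigma^{-s/2}\mu^{s/2}\,\mu^{1/2}\,\mu^{s/2}\sigma^{-s/2}\bigr\|_2
\le d^s\,\nu_1(\alpha;\rho).
\]
Equivalently, $\theta\bigl(H_\alpha^*(A|E)_\rho+\log d\bigr)\le-\log w$.
By additivity and $\log(k/c)\le b\log d$, formula \eqref{eq:haar} for
$\rho^{\otimes b}$ gives $\EH\le-b\log w$. Together with
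\eqref{eq:gap-cl}, this proves \eqref{eq:gap}.
\end{proof}

\subsection{The one-shot error without side information}

\begin{proof}[Proof of Theorem~\ref{thm:page}]
Put $\Sigma_1=\sum_{i\le k^2}v_i$ and
$\Sigma_2=(\sum_{i>k^2}v_i^2)^{1/2}$. Here $N=c^2k^2$, and
$\rho_P=\Tr\rho P$ is a scalar. Below, $Q$ and $P$ range over the
non-identity elements of $\mathcal P_C$ and $\mathcal P_A$. By
\eqref{eq:choi}, every $Y$ that is feasible in \eqref{eq:sdp} satisfies
\[
\Tr XY=\frac1N\sum_{Q,P}\rho_P\,t_{QP},\qquad
t_{QP}:=\frac1c\Tr\bigl[Q^\T Y_{Q\otimes\id\otimes P}\bigr].
\]
The constraints give $|t_{QP}|\le1$ and
$\sum t_{QP}^2\le c^{-1}\sum_W\Tr Y_W^2\le N$. Use the first bound for the
$k^2$ largest values of $|\rho_P|$, and the Cauchy--Schwarz inequality for
the others. This yields
$\kappa\le N^{-1}(c^2\Sigma_1+c\sqrt N\,\Sigma_2)=\Sigma$.

Conversely, let $y_P$ be real numbers with $|y_P|\le1$ and
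$\sum y_P^2\le k^2$. Let $Y$ have the Pauli coefficients
$Y_{Q\otimes\id\otimes P}=y_PQ^\T$ and no others. Then $Y$ is centered,
$\|Y^{(3)}\|_\infty\le1$, and $\|Y\|_{\mathrm r}\le1$. Since $c\le k$,
\[
\max\{\|Y\|_\infty,\|Y^\Gamma\|_\infty\}
\le\frac{c^2}N\Bigl\|\sum_Py_PP\Bigr\|_2\le\frac{k\sqrt{ck}}{k^2}\le1 .
\]
Thus $Y$ is feasible, and its value is $(1-c^{-2})k^{-2}\sum_Py_P\rho_P$.

Choosing $y_P=\sgn\rho_P$ on the $k^2$ largest values, and zero elsewhere,
gives $\sum y_P\rho_P=\Sigma_1$. If $k\Sigma_2>\Sigma_1$, choose instead
$y_P=k\rho_P/\Sigma_2$ on the remaining values, and zero on the largest
ones. This choice is admissible because
$v_i\le\Sigma_1/k^2<\Sigma_2/k$ for $i>k^2$, and it gives
$\sum y_P\rho_P=k\Sigma_2$. Hence
\[
\kappa\ge\frac34\max\Bigl\{\frac{\Sigma_1}{k^2},\frac{\Sigma_2}k\Bigr\}
\ge\frac38\,\Sigma .
\]
Theorem~\ref{thm:one-shot} completes the proof, since $3/208>1/70$.
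\end{proof}

\end{document}
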